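# Nested Extrapolation of Cutters for Variational Inequalities over the Intersection of Fixed-Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extrapolated product of cutters is again a cutter. A sweep through $m$ constraints can therefore be bracketed in many ways, all of which evaluate each constraint once and in the same order. We ask whether the bracketing affects the speed of the extrapolated sequential constraint method, and show that it does. Let $\chi$ be the condition number of the constraints under their best weighting. In the worst case, the usual flat bracketing needs $\Theta(m\chi^2)$ sweeps to halve the distance to the feasible set. The balanced binary bracketing needs $\Theta(\chi^2\log^2m)$ sweeps, without knowing the weights, and no bracketing has a better order. The same improvement enters an $O(1/n)$ bound on the squared error for strongly monotone variational inequalities. For metric projections onto arbitrary closed convex sets, a dual form of the nested sweep reduces the complexity to its square root, up to logarithms.

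**Keywords** Bracketing · Conjugate gradient direction · Cutter · Extrapolation · Rate of convergence · Variational inequality

## 1 Introduction

We study the following problem in a real Hilbert space $\mathcal H$.

**Problem 1.** Given cutters $T_1,\dots,T_m:\mathcal H\to\mathcal H$ with $C:=\bigcap_{i=1}^m\operatorname{Fix}T_i\neq\emptyset$, and an $\eta$-strongly monotone, $\kappa$-Lipschitz operator $F:\mathcal H\to\mathcal H$, find $\bar u\in C$ such that
$$\langle F(\bar u),z-\bar u\rangle\ge0\qquad\text{for all }z\in C .$$

The problem has a unique solution, but the projection onto $C$ is usually unavailable. Yamada's *hybrid steepest descent method* [23],
$$x^{n+1}=T\big(x^n-\mu\beta_nF(x^n)\big),$$
uses instead a nonexpansive operator with $\operatorname{Fix}T=C$. Iiduka and Yamada [12] replaced $-F(x^n)$ by a conjugate gradient direction.

Cegielski and Censor [6] gave a useful way of combining the constraints. Let $U_1,\dots,U_p$ be cutters with a common fixed point. For $x\in\mathcal H$, put $u_0=x$ and $u_j=U_ju_{j-1}$. Their *extrapolated product* is
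$$[U_1,\dots,U_p]x:=x+\sigma(x)(u_p-x),\qquad \sigma(x):=\frac{\sum_{j=1}^p\langle u_p-u_{j-1},u_j-u_{j-1}\rangle}{\|u_p-x\|^2},\tag{1}$$
with $\sigma(x):=1$ at common fixed points. For projections onto subspaces, this is the line search of Gearhart and Koshy [11]. Cegielski and Nimana [7] added a final application of the last operator. Prangprakhon and Nimana [18] combined that step with the direction of [12]. They proved that the resulting *extrapolated sequential constraint method* (ESCoM-CGD) converges strongly to $\bar u$, without giving a rate.

We next recall what is known about rates. A *sweep* means $m$ evaluations of constraint operators. Bargetz, Kolobov, Reich and Zalas [1] proved linear convergence of extrapolated feasibility methods under linear regularity. Rates for Halpern-type methods under Hölder error bounds appear in [2]. A fixed cyclic order can cost a power of $m$ [17, 21]; see [24] for recent sharp bounds on the Kaczmarz method.

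For linear equations, the estimate of Oswald and Zhou [17, Theorem 1] gives $O(\operatorname{cond}(A)^2\log m)$ sweeps per halving of the error, if the relaxation parameter is tuned to $\|A\|$. Here $A$ has normalized rows, so repeating one row can multiply this bound by a factor of order $m$. A nearly optimal row scaling can be computed by the randomized semidefinite programming method of [13]. Random selection of constraints [20] also avoids the loss, in expectation.

Our question starts from the fact that (1) is itself a cutter. Besides $[T_1,T_2,T_3,T_4]$, one may therefore use $[[T_1,T_2],[T_3,T_4]]$, with the same number of evaluations. *Does the bracketing change the complexity of the method, and which bracketing is best?*

We answer both questions in terms of a condition number $\chi$, defined in Section 2. It is at most the usual linear regularity constant, and redundant constraints cannot increase it. For linear equations it is at most the condition number after optimal row scaling. Table 1 summarizes the results.

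**Table 1.** Worst-case number of sweeps needed to halve the distance to $C$. The last four bounds are proved here.

| Method | Constraint operator | Sweeps |
|---|---|---|
| Cyclic, tuned relaxation [17] | hyperplane projection | $O(\operatorname{cond}(A)^2\log m)$ |
| Random selection, as in [20] | cutter | $O(\chi^2)$ in expectation |
| Flat bracketing [6, 7, 18] | cutter | $\Theta(m\chi^2)$ |
| Best bracketing of fixed height $h$ | cutter | $\Theta(m^{1/h}\chi^2)$ |
| Balanced bracketing (optimal order) | cutter | $\Theta(\chi^2\log^2m)$ |
| Dual nested sweeps | metric projection | $O(\chi\log^{5/2}m\,\log^2(2\chi\log m))$ |

Thus a deterministic sweep, in any prescribed order, matches the best weighting of the constraints up to a factor $\log^2m$. It does so without computing weights or tuning a parameter. For Problem 1 with a fixed $F$, relative accuracy $\delta$ takes $O(\chi^2\delta^{-2}\log^2m)$ sweeps with general cutters. With metric projections it takes $O(\chi\delta^{-1})$ sweeps, up to logarithms.

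Several ingredients have precedents. Chubanov [8] (see also [3]) merges valid inequalities recursively to deepen a cut. Each leaf of his recursion searches the whole system, whereas each of our leaves sees one constraint. Nested compositions without extrapolation occur in [19]. Our dyadic estimate is of Rademacher–Menshov type. Its linear counterpart, the logarithmic bound for triangular truncation, and the sharpness of that bound were applied to relaxation methods by Oswald [16].

Section 2 collects the tools. Section 3 presents the nested method and its convergence. Section 4 treats metric projections. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write $C_i:=\operatorname{Fix}T_i$ and assume $m\ge2$ and $C\ne\mathcal H$.

An operator $T$ with a fixed point is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T$. Its fixed-point set is closed and convex [5]. Expanding the square gives
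$$\|x+\lambda(Tx-x)-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\|Tx-x\|^2\qquad(z\in\operatorname{Fix}T,\ \lambda\ge0).\tag{2}$$
The operator $T$ satisfies the *demi-closedness (DC) principle* if $x^k\rightharpoonup z$ and $Tx^k-x^k\to0$ imply $Tz=z$.

**Fact 1** ([23, Lemma 3.1]). Let $\mu\in(0,2\eta/\kappa^2)$ and $\tau:=1-\sqrt{1-2\mu\eta+\mu^2\kappa^2}\in(0,1]$. For $\beta\in(0,1]$, the operator $Id-\mu\beta F$ is $(1-\tau\beta)$-Lipschitz.

**Fact 2** ([22, Lemma 2.5]). Suppose $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.

**Fact 3** (Hilbert's inequality, see [14]). The $p\times p$ matrix $\mathbf H$ with $\mathbf H_{jl}=1/(l-j)$ for $l\ne j$ and $\mathbf H_{jj}=0$ has norm at most $\pi$.

Part (i) of the next lemma is due to Cegielski and Censor [6].

**Lemma 1.** In the setting of (1), put $U=[U_1,\dots,U_p]$, $v_j=u_j-u_{j-1}$, $w=u_p-x$ and $E=\sum_j\|v_j\|^2$.

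(i) $U$ is a cutter and $\operatorname{Fix}U=\bigcap_j\operatorname{Fix}U_j$.

(ii) $\|Ux-x\|^2\ge E$.

(iii) If the $v_j$ are pairwise orthogonal, then $Ux=u_p$.

(iv) If every $U_j$ satisfies the DC principle, then so does $U$.

*Proof.* Let $x$ not be a common fixed point, so that $E>0$. For a common fixed point $z$, summing the inequalities $\langle v_j,z-u_j\rangle\ge0$ gives
$$\langle w,z-x\rangle\ge\sum_{l\le j}\langle v_l,v_j\rangle=\tfrac12(\|w\|^2+E).$$
Hence $w\ne0$. The middle expression is the numerator in (1), so
$$\sigma(x)=\frac{\|w\|^2+E}{2\|w\|^2}.\tag{3}$$
It follows that $Ux\ne x$ and $\langle w,z-Ux\rangle\ge0$, which proves (i).

By (3), $\|Ux-x\|=(\|w\|^2+E)/(2\|w\|)\ge\sqrt E$, which is (ii). In case (iii), $\|w\|^2=E$ and $\sigma(x)=1$. Both statements are trivial at common fixed points.

Finally, let $x^k\rightharpoonup z$ and $Ux^k-x^k\to0$. By (ii), all the steps $v_j^k$ tend to zero. Thus $u_{j-1}^k\rightharpoonup z$, and the DC principle for $U_j$ gives $U_jz=z$. ∎

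**Definition 1.** A *residual map* is a nonexpansive map $r:\mathcal H\to\mathbb R^m$, for the Euclidean norm, such that $|r_i(x)|\le\|T_ix-x\|$ for all $i$ and $x$. Put
$$\operatorname{res}(x):=\sup_r\|r(x)\|,\qquad \chi:=\sup_{x\notin C}\frac{\operatorname{dist}(x,C)}{\operatorname{res}(x)},$$
where $r$ ranges over all residual maps.

Residual maps vanish on $C$, so $\chi\in[1,\infty]$. The best residual map may depend on $x$. Inserting a cutter whose fixed-point set contains $C$ cannot increase $\chi$, since one may give it a zero component.

Below, $\operatorname{cond}(\cdot)$ is the ratio of the largest to the smallest nonzero singular value.

**Lemma 2.**

(i) If $\|T_ix-x\|\ge\delta\operatorname{dist}(x,C_i)$ and $\operatorname{dist}(x,C)\le K\max_i\operatorname{dist}(x,C_i)$ for all $x$ and $i$, where $\delta\in(0,1]$, then $\chi\le K/\delta$.

(ii) Let $T_i$ be a subgradient projection for a continuous convex function $c_i$, and let $D\ge0$ be a diagonal matrix. If $x\mapsto Dc(x)_+$ is $L$-Lipschitz and $\operatorname{dist}(x,C)\le K\|Dc(x)_+\|$ for all $x$, then $\chi\le KL$.

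(iii) Let the $T_i$ be the projections onto the hyperplanes of a consistent system $Ax=b$. Then $\chi\le\operatorname{cond}(DA)$ for every diagonal $D$ with $\ker DA=\ker A$.

*Proof.* For (i), use the maps whose only nonzero component is $r_i=\delta\operatorname{dist}(\cdot,C_i)$.

For (ii), take $r=Dc_+/L$. If $c_i(x)>0$ and $g\in\partial c_i(x)$ is the subgradient used by $T_i$, then $D_{ii}\|g\|\le L$. Hence $r_i(x)\le c_i(x)/\|g\|=\|T_ix-x\|$.

For (iii), take $r(x)=D(Ax-b)/\|DA\|$, and note that every row of $DA$ has norm at most $\|DA\|$. ∎

## 3 Algorithm and Convergence Results

A *bracketing* is a rooted ordered tree whose leaves, from left to right, are $1,\dots,m$, and whose inner nodes have at least two children. We identify each node with its set of leaves. Define
$$U_{\{i\}}:=T_i,\qquad U_\nu:=[U_{\nu_1},\dots,U_{\nu_p}]\quad\text{if $\nu$ has children }\nu_1,\dots,\nu_p .$$
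Let $U$ be the operator at the root. By Lemma 1, $U$ is a cutter with $\operatorname{Fix}U=C$.

Let $h$ be the height of the tree and $q$ the largest number of children of a node. Set
$$\Gamma:=1+h\sqrt{q-1}.$$
The *flat* bracketing has $h=1$ and $\Gamma=1+\sqrt{m-1}$. The *balanced* bracketing splits every inner node into two nearly equal halves and has $\Gamma=1+\lceil\log_2m\rceil$.

> **Algorithm 1: Nested ESCoM-CGD**
>
> **Initialization.** Choose a bracketing, $\mu\in(0,2\eta/\kappa^2)$, $\varepsilon\in(0,1)$, and parameters $\beta_n\in(0,1]$, $\varphi_n\ge0$, $\lambda_n\in[\varepsilon,2-\varepsilon]$. Choose $x^1\in\mathcal H$ and put $d^0=0$.
>
> **Iterative steps.** For $n\ge1$:
>
> **Step 1.** Compute $d^n=-F(x^n)+\varphi_nd^{n-1}$ and $y^n=x^n+\mu\beta_nd^n$.
>
> **Step 2.** Compute $x^{n+1}=T_m\big(y^n+\lambda_n(Uy^n-y^n)\big)$.

**Remark 1.** The flat bracketing gives exactly the method of [18]. For every bracketing, evaluating $U$ takes one sweep and $O(m)$ vector operations. The balanced bracketing stores $O(\log m)$ vectors.

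For a set $\nu$ of indices, let $r_\nu$ denote $r$ with the components outside $\nu$ set to zero. This map is again nonexpansive.

**Theorem 1.** For every $x\in\mathcal H$,
$$\operatorname{res}(x)\le\Gamma\,\|Ux-x\|.\tag{4}$$
Consequently, for $\lambda\in(0,2)$, the point $x^+=T_m(x+\lambda(Ux-x))$ satisfies
$$\operatorname{dist}(x^+,C)^2\le\Big(1-\frac{\lambda(2-\lambda)}{\Gamma^2\chi^2}\Big)\operatorname{dist}(x,C)^2.\tag{5}$$

*Proof.* Fix a residual map $r$. We show by induction that every node $\nu$ of height at most $k$ satisfies
$$\|r_\nu(x)\|\le\big(1+k\sqrt{q-1}\big)\|U_\nu x-x\|\qquad\text{for all }x.$$
For leaves this follows from Definition 1.

Let $\nu$ have children $\nu_1,\dots,\nu_p$, and use the notation of Lemma 1 for their operators. Put $\pi_l=\nu_{l+1}\cup\dots\cup\nu_p$. Telescoping each component gives
$$r_\nu(x)=\sum_{j=1}^pr_{\nu_j}(u_{j-1})+\sum_{l=1}^{p-1}\big(r_{\pi_l}(u_{l-1})-r_{\pi_l}(u_l)\big).$$
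The terms of the first sum have disjoint supports. By induction, that sum has norm at most $(1+(k-1)\sqrt{q-1})\sqrt E$. The second sum has norm at most $\sum_{l<p}\|v_l\|\le\sqrt{q-1}\sqrt E$. Lemma 1(ii) completes the induction and proves (4).

Applying (2) to $T_m$ and then to $U$ gives
$$\|x^+-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\|Ux-x\|^2\qquad(z\in C).\tag{6}$$
Take $z=\operatorname{proj}_Cx$ and use (4) to obtain (5). ∎

For the analysis of Algorithm 1, put
$$a_n:=\|x^n-\bar u\|^2,\qquad\alpha_n:=\tau\beta_n,\qquad e_n:=\frac\mu\tau\,\varphi_n\|d^{n-1}\|.$$

**Lemma 3.** For all $n\ge1$,
$$\|x^{n+1}-\bar u\|\le\|y^n-\bar u\|\le(1-\alpha_n)\|x^n-\bar u\|+\alpha_n\Big(e_n+\frac\mu\tau\|F(\bar u)\|\Big),\tag{7}$$
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_ne_n^2+2\mu\beta_n\langle F(\bar u),\bar u-y^n\rangle-\varepsilon\|Uy^n-y^n\|^2.\tag{8}$$

*Proof.* Write $y^n-\bar u=p^n-\mu\beta_nF(\bar u)$, where
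$$p^n=(Id-\mu\beta_nF)x^n-(Id-\mu\beta_nF)\bar u+\mu\beta_n\varphi_nd^{n-1}.$$
Fact 1 gives $\|p^n\|\le(1-\alpha_n)\|x^n-\bar u\|+\alpha_ne_n$. Together with (6), this proves (7).

By convexity, $\|p^n\|^2\le(1-\alpha_n)a_n+\alpha_ne_n^2$. Moreover,
$$\|y^n-\bar u\|^2\le\|p^n\|^2+2\mu\beta_n\langle F(\bar u),\bar u-y^n\rangle.$$
Now (8) follows from (6) and $\lambda_n(2-\lambda_n)\ge\varepsilon$. ∎

**Theorem 2.** Let $\{x^n\}$ be generated by Algorithm 1 with any bracketing.

(i) Suppose that every $T_i$ satisfies the DC principle, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\varphi_n\|d^{n-1}\|\to0$. Then $x^n\to\bar u$.

(ii) Suppose that $\chi<\infty$. Let $n_0\ge2/\tau$ and $\beta_n=2/(\tau(n+n_0))$, and assume $\varphi_n\|d^{n-1}\|\le M\sqrt{\tau\beta_n}$ for some $M\ge0$ and all $n$. Then
$$\|x^{n+1}-\bar u\|^2\le\frac{n_0^2\,\|x^1-\bar u\|^2}{(n+n_0)^2}+\frac{4\mu^2}{\tau^2(n+n_0)}\Big(M^2+\frac{\Gamma^2\chi^2}{\varepsilon}\|F(\bar u)\|^2\Big).$$

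*Proof.* (i) By (7), $\{y^n\}$ is bounded. Inequality (8) has the form required in Fact 2, with
$$\delta_n=e_n^2+\frac{2\mu}\tau\langle F(\bar u),\bar u-y^n\rangle-\frac{\varepsilon}{\alpha_n}\|Uy^n-y^n\|^2 .$$
Suppose that $\delta_n\ge c>0$ along a subsequence. Since $\alpha_n\to0$, we have $Uy^n-y^n\to0$ along it. By Lemma 1(iv), a further subsequence of $\{y^n\}$ converges weakly to some $z\in C$. Then $c\le\frac{2\mu}{\tau}\langle F(\bar u),\bar u-z\rangle\le0$, a contradiction. So $\limsup\delta_n\le0$, and Fact 2 applies.

(ii) The variational inequality and (4) give
$$\langle F(\bar u),\bar u-y^n\rangle\le\langle F(\bar u),\operatorname{proj}_Cy^n-y^n\rangle\le\Gamma\chi\|F(\bar u)\|\,\|Uy^n-y^n\|.$$
Insert this in (8) and maximize over the value of $\|Uy^n-y^n\|$. We obtain
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n^2\Lambda,\qquad\Lambda:=\frac{\mu^2}{\tau^2}\Big(M^2+\frac{\Gamma^2\chi^2}\varepsilon\|F(\bar u)\|^2\Big).$$
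With $k=n+n_0$, this implies $k(k-1)a_{n+1}\le(k-1)(k-2)a_n+4\Lambda$. Summation yields $k(k-1)a_{n+1}\le n_0(n_0-1)a_1+4\Lambda n$, and the assertion follows. ∎

**Remark 2.**

(i) The assumptions of [18], namely $\varphi_n\to0$ and boundedness of $\{F(x^n)\}$, make $\{d^n\}$ bounded. They therefore imply the condition on $\varphi_n$ in Theorem 2(i). The condition in part (ii) can always be enforced, because $d^{n-1}$ is known when $\varphi_n$ is chosen.

(ii) In Theorem 2(ii), the supremum defining $\chi$ may be restricted to any set containing the bounded sequence $\{y^n\}$.

(iii) Since $\operatorname{res}(x)^2\le\sum_i\|T_ix-x\|^2$, one uniformly random cutter multiplies the expected squared distance to $C$ by at most $1-1/(m\chi^2)$. This explains the second row of Table 1.

## 4 Variational Inequality Problem with Metric Projections

In this section $T_i=\operatorname{proj}_{C_i}$, where the $C_i$ are arbitrary closed convex sets. We store one half-space for each constraint and apply the nested sweep to these half-spaces. The leaf step is the dual form of Dykstra's step [10], taken in a metric built from the tree.

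Append copies of $\mathcal H$ to the constraints until $m=2^{\ell-1}$. This does not change $\chi$, and the balanced tree then has $\ell=O(\log m)$ levels. For $z\in\mathcal H^m$, put
$$z(\nu):=\sum_{i\in\nu}z_i,\qquad\bar z:=\sum_{i=1}^mz_i,\qquad(Bz)_i:=\sum_{\nu\ni i}z(\nu),$$
$$\langle z,z'\rangle_*:=\sum_\nu\langle z(\nu),z'(\nu)\rangle=\sum_i\langle(Bz)_i,z_i'\rangle .$$
Here $\nu$ ranges over all nodes. The norm $\|\cdot\|_*$ is equivalent to the product norm, and $\|\bar z\|\le\|z\|_*$.

Let $\mathcal K$ be the convex cone of all $\xi=(z,s)\in\mathcal H^m\times\mathbb R^m$ such that $\langle z_i,c\rangle\le s_i$ for all $i$ and all $c\in C_i$. Define
$$\psi_x(\xi):=\langle\bar z,x\rangle-\sum_is_i-\tfrac12\|z\|_*^2,\qquad\Phi(x):=\max_{\xi\in\mathcal K}\psi_x(\xi).$$
The maximum is attained: taking $s_i$ to be the support function of $C_i$ at $z_i$ leaves a proper, upper semicontinuous, strongly concave function of $z$. As a supremum of continuous affine functions, $\Phi$ is convex and lower semicontinuous.

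A *dual sweep at $x$* is the following recursive update of $\xi\in\mathcal K$, applied to the root. We write $\Delta_\nu$ for the change in $z$, and $g_\nu$ for the increase in $\psi_x$, produced by the whole call at $\nu$.

**At a leaf $i$.** Put $p_i=x-(Bz)_i+\ell z_i$ and $c_i=\operatorname{proj}_{C_i}p_i$. Replace $(z_i,s_i)$ by
$$z_i^+=(p_i-c_i)/\ell,\qquad s_i^+=\langle z_i^+,c_i\rangle.$$
The new state lies in $\mathcal K$. As a function of its $i$th pair $(\zeta,t)$, the objective $\psi_x$ equals a constant plus $\langle\zeta,c_i\rangle-t-\frac\ell2\|\zeta-z_i^+\|^2$. Hence
$$c_i=x-(Bz^+)_i,\qquad g_i=\big(s_i-\langle z_i,c_i\rangle\big)+\tfrac12\|\Delta_i\|_*^2,\tag{9}$$
and the term in parentheses is nonnegative.

**At an inner node $\nu$.** Process its left child $\nu'$ and then its right child $\nu''$, arriving at $\xi'=(z',s')$. Put $W=\|z'-z\|_*^2$ and $E=2(g_{\nu'}+g_{\nu''})$. Return $\xi+t(\xi'-\xi)$, where
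$$t=\min\Big\{1,\frac{W+E}{2W}\Big\}\qquad(t=1\text{ if }W=0).$$
This is the step size (3), truncated so that the state stays in $\mathcal K$. It maximizes the gain $\frac12(t(W+E)-t^2W)$ over $[0,1]$, and it satisfies $W+E\ge2tW$. Therefore
$$g_\nu\ge g_{\nu'}+g_{\nu''},\qquad g_\nu\ge\tfrac12\|\Delta_\nu\|_*^2.\tag{10}$$

A dual sweep uses each projection once. Its rate does not depend on the geometry of the sets.

**Lemma 4.** A dual sweep multiplies $\Phi(x)-\psi_x(\xi)$ by at most $1-1/(9\ell^2)$.

*Proof.* Let $\xi=(z,s)$ be the initial state, $(z^*,s^*)$ a maximizer, $e=z^*-z$, and $g$ the gain at the root. Expanding the quadratic gives
$$\Phi(x)-\psi_x(\xi)=\sum_i\big(\langle e_i,x-(Bz)_i\rangle-s_i^*+s_i\big)-\tfrac12\|e\|_*^2.$$
Immediately after the step at leaf $i$, the accumulated change in $z$ is
$$D^i=\Delta_i+\sum_{\nu:\ i\in\nu''}\Delta_{\nu'}.$$
By (9), $x-(Bz)_i=c_i+(BD^i)_i$. The $i$th pair is unchanged before leaf $i$ is reached, and $\langle z_i^*,c_i\rangle\le s_i^*$. So (9) also gives $\langle e_i,c_i\rangle-s_i^*+s_i\le g_i$.

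By (10), the gains on any one level sum to at most $g$. Let $e|_\nu$ denote $e$ with the components outside $\nu$ set to zero. We obtain
$$\Phi(x)-\psi_x(\xi)\le g+\sum_i\langle e|_{\{i\}},\Delta_i\rangle_*+\sum_{\nu\text{ inner}}\langle e|_{\nu''},\Delta_{\nu'}\rangle_*-\tfrac12\|e\|_*^2.\tag{11}$$

By (9) and (10), $\sum_\nu\|\Delta_\nu\|_*^2\le2\ell g$. Any two nodes are nested or disjoint, and each node is contained in at most $\ell$ nodes. Thus
$$\sum_\nu\|e|_\nu\|_*^2=\sum_{\nu,\pi}\|e(\nu\cap\pi)\|^2\le2\ell\|e\|_*^2.$$
By the Cauchy–Schwarz inequality, each of the two sums in (11) is at most $2\ell\sqrt g\,\|e\|_*$. The right side of (11) is therefore at most $(1+8\ell^2)g\le9\ell^2g$. ∎

**Lemma 5.**

(i) For all $x$, $\ \operatorname{res}(x)^2/(2\ell)\le\Phi(x)\le\frac12\operatorname{dist}(x,C)^2$.

(ii) If $\xi\in\mathcal K$ and $\delta=\Phi(y)-\psi_y(\xi)$, then for all $x$,
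$$\psi_x(\xi)\le\Phi(x)\le\psi_x(\xi)+2\delta+\|x-y\|^2.$$

*Proof.* (i) For $c\in C$ and $\xi\in\mathcal K$ we have $\psi_x(\xi)\le\langle\bar z,x-c\rangle-\frac12\|\bar z\|^2\le\frac12\|x-c\|^2$. This proves the upper bound.

Let $\xi^*$ maximize $\psi_x$. The function $t\mapsto\psi_x(t\xi^*)$, $t\ge0$, is maximal at $1$, so $\Phi(x)=\frac12\|z^*\|_*^2$. Put $x_\nu=x-\sum_{\pi\supseteq\nu}z^*(\pi)$. Every leaf step from $\xi^*$ has zero gain, so (9) gives $x_{\{i\}}\in C_i$. For any residual map, telescoping from the root to the leaves yields
$$r(x)=\sum_\nu\big(r_\nu(x_\nu+z^*(\nu))-r_\nu(x_\nu)\big).$$
The term for $\nu$ has norm at most $\|z^*(\nu)\|$, and terms on the same level have disjoint supports. Hence $\|r(x)\|\le\sqrt\ell\,\|z^*\|_*$, which proves the lower bound.

(ii) The first inequality holds by definition. Let $\xi^*$ now maximize $\psi_y$. First-order optimality gives
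$$\psi_y(\xi')\le\Phi(y)-\tfrac12\|\bar z'-\bar z^*\|^2\qquad(\xi'\in\mathcal K).$$
In particular, $\|\bar z-\bar z^*\|^2\le2\delta$. Add $\langle\bar z',x-y\rangle$ to both sides and maximize over $\xi'$. This gives
$$\begin{aligned}\Phi(x)&\le\Phi(y)+\langle\bar z^*,x-y\rangle+\tfrac12\|x-y\|^2\\&=\psi_x(\xi)+\delta+\langle\bar z^*-\bar z,x-y\rangle+\tfrac12\|x-y\|^2.\end{aligned}$$
The last inner product is at most $\delta+\frac12\|x-y\|^2$. ∎

Lemma 5(ii) supplies an inexact oracle in the sense of [9]. We use it in Nesterov's estimate-sequence scheme [15] to approximate $\operatorname{proj}_C$.

> **Algorithm 2: Approximate projection by dual nested sweeps**
>
> **Initialization.** Given $a\in\mathcal H$ and $\theta\in(0,1/2]$, put $x^0=v^0=a$, $d^0=0$, $N=\lceil8\theta^{-1}\ln(1/\theta)\rceil$ and $J=\lceil54\ell^2\ln(1/\theta)\rceil$.
>
> **Iterative steps.** For $k=0,\dots,N-1$:
>
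> **Step 1.** Put $y^k=(1-\theta)x^k+\theta v^k$. Perform $J$ dual sweeps at $y^k$, starting from $0$, and call the result $\xi^k=(z^k,s^k)$.
>
> **Step 2.** Compute
> $$d^{k+1}=-\bar z^k+(1-\theta)d^k,\qquad v^{k+1}=a+\frac{d^{k+1}}{4\theta},\qquad x^{k+1}=(1-\theta)x^k+\theta v^{k+1}.$$
>
> **Output.** $Q_\theta a:=x^N$.

**Theorem 3.** Algorithm 2 uses $O(\ell^2\theta^{-1}\ln^2(1/\theta))$ sweeps. If $\chi<\infty$, then
$$\|Q_\theta a-\operatorname{proj}_Ca\|\le3\sqrt\ell\,\chi\,\theta\operatorname{dist}(a,C).$$

*Proof.* The number of sweeps is $NJ$. Let $x^*$ minimize $f:=\Phi+2\theta^2\|\cdot-a\|^2$. Put
$$c=\operatorname{proj}_Ca,\qquad D=\|a-c\|,\qquad b=\|x^*-c\|,\qquad t=\operatorname{dist}(x^*,C)\le b.$$

We first estimate $b$. The projection inequality gives $\langle a-c,x^*-c\rangle\le Dt$. By strong convexity,
$$2\theta^2D^2=f(c)\ge f(x^*)+2\theta^2b^2\ge\Phi(x^*)+2\theta^2(D^2+2b^2-2Dt).$$
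Lemma 5(i) now gives $4\theta^2b^2\le4\theta^2Dt-t^2/(2\ell\chi^2)$. Using $t\le b$ for the first bound and maximizing over $t$ for the second, we get
$$b\le D,\qquad b\le\sqrt{2\ell}\,\chi\theta D.\tag{12}$$

Next define
$$f_k(x)=\psi_x(\xi^k)+2\theta^2\|x-a\|^2,\qquad\hat f_0=2\theta^2\|\cdot-a\|^2,\qquad\hat f_{k+1}=(1-\theta)\hat f_k+\theta f_k .$$
All these functions lie below $f$. Since $\nabla\hat f_k(x)=4\theta^2(x-a)-\theta d^k$, we have $\hat f_k(x)=\hat f_k(v^k)+2\theta^2\|x-v^k\|^2$. Put $G_k=f(x^k)-\hat f_k(v^k)$. Adding and subtracting $f(x^*)$ gives
$$G_k\ge2\theta^2\big(\|x^k-x^*\|^2+\|v^k-x^*\|^2\big)\ge2\theta^2\|y^k-x^*\|^2.\tag{13}$$

Let $\delta_k=\Phi(y^k)-\psi_{y^k}(\xi^k)$. Note that $x^{k+1}-y^k=\theta(v^{k+1}-v^k)$. Lemma 5(ii) and the convexity of $f_k$ give
$$f(x^{k+1})\le(1-\theta)f(x^k)+\theta f_k(v^{k+1})+\theta^2\|v^{k+1}-v^k\|^2+2\delta_k.$$
On the other hand,
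$$\hat f_{k+1}(v^{k+1})=(1-\theta)\big(\hat f_k(v^k)+2\theta^2\|v^{k+1}-v^k\|^2\big)+\theta f_k(v^{k+1}).$$
Since $\theta\le1/2$, subtraction yields $G_{k+1}\le(1-\theta)G_k+2\delta_k$.

Lemma 4 and the choice of $J$ give $\delta_k\le\theta^6\Phi(y^k)$. By Lemma 5(i), (12) and (13),
$$2\delta_k\le\theta^6\|y^k-c\|^2\le\theta^4G_k+2\theta^6D^2.$$
Hence $G_{k+1}\le(1-\theta/2)G_k+2\theta^6D^2$. As $G_0=\Phi(a)\le D^2/2$, it follows that
$$G_N\le\tfrac12\theta^4D^2+4\theta^5D^2\le\tfrac52\theta^4D^2.$$
By (13), $\|x^N-x^*\|\le\sqrt{5/4}\,\theta D$. Adding the second bound in (12) completes the proof. ∎

Taking $\theta=1/(6\sqrt\ell\chi)$ gives the last row of Table 1. For Problem 1 we obtain the following.

**Corollary 1.** Let $\chi\le K<\infty$, $\delta\in(0,1/2]$ and $\theta=\tau\delta/(6K\sqrt\ell)$. Define $u^{n+1}=Q_\theta(u^n-\mu F(u^n))$. Then
$$\|u^{n+1}-\bar u\|\le(1-\tau/2)^n\|u^1-\bar u\|+\delta\mu\|F(\bar u)\|.$$
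In particular, the error is at most $\delta(\|u^1-\bar u\|+\mu\|F(\bar u)\|)$ after
$$O\Big(\frac{K\ell^{5/2}}{\tau^2\delta}\,\ln^3\frac{K\ell}{\tau\delta}\Big)\quad\text{sweeps}.$$

*Proof.* Put $a=u^n-\mu F(u^n)$. Since $\bar u=\operatorname{proj}_C(\bar u-\mu F(\bar u))$, Fact 1 gives
$$\|\operatorname{proj}_Ca-\bar u\|\le(1-\tau)\|u^n-\bar u\|,\qquad\operatorname{dist}(a,C)\le\|u^n-\bar u\|+\mu\|F(\bar u)\|.$$
Theorem 3 then yields
$$\|u^{n+1}-\bar u\|\le\Big(1-\frac\tau2\Big)\|u^n-\bar u\|+\frac\tau2\,\delta\mu\|F(\bar u)\|.$$
Iterate this inequality and take $n=\lceil2\tau^{-1}\ln(1/\delta)\rceil$. ∎

**Remark 3.** The fast dual proximal gradient method [4] also approximates $\operatorname{proj}_C$ at rate $O(1/k)$. Its dual gradient has Lipschitz constant $m$, which puts a factor $\sqrt m$ in its error bound. In Theorem 3, $m$ enters only through $\ell$. Both methods store $O(m)$ vectors.

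## 5 Worst-Case Results

We now show that (5) has the correct order for the flat and balanced bracketings, and that no bracketing improves on the balanced one. As in the experiments of [18], we use a minimum-norm problem with homogeneous linear constraints. Thus $F=Id$, the $T_i$ are the projections onto the hyperplanes of a system $Ax=0$, and $C=\{0\}$. We take $\varphi_n=0$ and $\lambda_n=\lambda$.

Suppose that every step in a bracket satisfies $\langle v_j,u_j\rangle=0$. Then $\|x+w\|^2=\|x\|^2-E$, and (3) becomes
$$\sigma(x)=-\langle x,w\rangle/\|w\|^2.\tag{14}$$
The next lemma is the classical two-step zigzag of a line search method.

**Lemma 6.** Let $e,f$ be orthonormal, $\gamma\in(0,1)$ and $\rho=(1-\gamma)/(1+\gamma)$. Suppose that every nonzero $x=se+tf$ satisfies
$$T_mx=x,\qquad Ux=x-\frac{\langle x,w\rangle}{\|w\|^2}\,w,\quad\text{where }w=-\gamma se-tf.$$
If $|\lambda-1|<\rho$, then there is $x^1\ne0$ for which Algorithm 1 satisfies
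$$\|x^{n+1}\|=\rho\,\|y^n\|=\rho\,|1-\mu\beta_n|\,\|x^n\|\qquad(n\ge1).\tag{15}$$

*Proof.* The step size equals $(\gamma s^2+t^2)/(\gamma^2s^2+t^2)$. It depends only on $|t/s|$ and takes every value in $(1,1/\gamma)$. The hypothesis on $\lambda$ says that $2/(\lambda(1+\gamma))$ lies in this interval. Choose $x^1$ with this step size. For every point with the same ratio $|t/s|$,
$$x+\lambda(Ux-x)=\rho(se-tf).$$
Both this step and multiplication by a nonzero factor $1-\mu\beta_n$ preserve the ratio. If that factor vanishes, all later iterates are zero, and (15) still holds. ∎

**Theorem 4.** There is an absolute constant $m_0$ with the following property. For every bracketing with $m\ge m_0$ leaves and every $K\ge12$, there are a system $Ax=0$ of $m$ equations with $C=\{0\}$ and $\chi\le K$, and a number
$$0<\gamma\le\frac{1200}{K^2\max\{q,\ln^2m\}},$$
for which the hypotheses of Lemma 6 on $U$ and $T_m$ hold. In particular, for every $\lambda$ with $|\lambda-1|<\rho$, including $\lambda=1$, some orbit satisfies (15), and $\rho\ge1-2\gamma$.

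*Proof.* We specify each equation by its normal vector. Every leaf not mentioned below is *idle*: its normal is a unit vector $g$ orthogonal to all other vectors in the construction. All points considered lie in $g^\perp$, where idle leaves act as the identity. By Lemma 1(iii), a bracket with at most one nonzero step acts as a plain composition.

**Case 1: $q\ge\ln^2m$.** We may assume $q\ge4$. We adapt the planar fan of [17]. Put
$$p=\lfloor q/2\rfloor-1\ge q/5,\qquad\vartheta=2\operatorname{arccot}K\le2/K.$$
Work in $\mathbb R^4$ with orthonormal basis $e,e',f,g$, and let $n_j=-\sin(j\vartheta/p)\,e+\cos(j\vartheta/p)\,e'$.

Take a node with $q$ children. Select one leaf in each of its first $2p+1$ children, and assign the normals
$$f,\ n_1,\dots,n_p,\ n_{p-1},\dots,n_0 .$$
Leaf $m$ is idle because $2p+1<q$. On $g^\perp$, the operator $U$ is the flat bracket of these $2p+1$ projections. Their product maps $f$ to $0$ and $e$ to $\cos^{2p}(\vartheta/p)\,e$. By (14), the hypotheses of Lemma 6 hold with
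$$\gamma=1-\cos^{2p}(\vartheta/p)\le\frac{\vartheta^2}p\le\frac{20}{qK^2}.$$
The matrix with rows $n_0,n_p,f,g$ has singular values $\sqrt{1\pm\cos\vartheta},1,1$. Hence $C=\{0\}$, and Lemma 2(iii) gives $\chi\le\cot(\vartheta/2)=K$.

**Case 2: $q<\ln^2m$.** The root has a child $\nu$ with at least $m/\ln^2m$ leaves. Put $p=\lfloor|\nu|/2\rfloor-1$. If $m_0$ is large enough, then $p\ge2\sqrt m$.

Work in $\mathbb R^{p+3}$ with orthonormal basis $e_0,\dots,e_p,f,g$. For $1\le j\le p$, let $\omega_j=\sum_{l=j+1}^p1/(l-j)$, and define
$$R=\frac K{12}\|\omega\|,\qquad\hat e=Re_0+\sum_{l=1}^pe_l,\qquad b_j=\sum_{l=1}^p\mathbf H_{jl}e_l-\frac{\omega_j}Re_0 .$$
Assign to the first $2p+1$ leaves of $\nu$ the normals
$$f,\ e_1,b_1,\ e_2,b_2,\ \dots,\ e_p,b_p.$$
Choose one leaf outside $\nu$, called the *return leaf*. Give it a nonzero normal that lies in $\operatorname{span}\{e_0,\hat e\}$ and is orthogonal to $\hat e$.

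Apply the projections of $\nu$ in order to $x=s\hat e+tf$. After the equation with normal $e_j$, the point is $s(Re_0+\sum_{l>j}e_l)$, which is orthogonal to $b_j$. So the only nonzero steps are among $-tf,-se_1,\dots,-se_p$. These are pairwise orthogonal. By induction and Lemma 1(iii), every bracket within $\nu$ acts as a plain composition along this path. Thus
$$U_\nu(s\hat e+tf)=sRe_0,$$
and this displacement is orthogonal to its endpoint.

The projection at the return leaf fixes $f$ and $\hat e$, and maps $e_0$ to $R\hat e/(R^2+p)$. Put $e=\hat e/\|\hat e\|$ if the return leaf follows $\nu$, and $e=e_0$ if it precedes $\nu$. In both cases, the composition of the operators at the children of the root maps $se+tf$ to $(1-\gamma)se$, where
$$\gamma=\frac p{R^2+p}.$$
Formula (14) applies at the root. Leaf $m$ is either idle or a return leaf following $\nu$, so $T_m$ fixes $\operatorname{span}\{e,f\}$ pointwise. The hypotheses of Lemma 6 therefore hold.

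Since $\omega_j\ge\ln(p-j+1)$, we have $\|\omega\|^2\ge\frac p2\ln^2\frac p2\ge\frac p8\ln^2m$. Hence
$$\gamma\le\frac p{R^2}\le\frac{1152}{K^2\ln^2m}.$$

It remains to bound $\chi$. The rows $e_j,b_j$ $(1\le j\le p)$, $f$ and $g$ define the map
$$A_0(x_0,x',t,t')=\big(x',\ \mathbf Hx'-x_0\omega/R,\ t,\ t'\big),$$
where $x'\in\mathbb R^p$ and $\|\omega/R\|=12/K\le1$. Fact 3 gives $\|A_0\|^2\le\pi^2+2<12$. It also gives
$$\frac{12}K|x_0|\le\pi\|x'\|+\|\mathbf Hx'-x_0\omega/R\|\le\sqrt{\pi^2+1}\,\|A_0x\|.$$
The remaining coordinates of $x$ appear in $A_0x$, so $\|x\|^2\le12(K/12)^2\|A_0x\|^2$. Thus $A_0$ is injective and $\operatorname{cond}(A_0)\le K$. Consequently $C=\{0\}$, and $\chi\le K$ by Lemma 2(iii). ∎

**Corollary 2.** Let $m\ge m_0$ and $K\ge12$. Over all families of $m$ cutters with $\chi\le K$ and all starting points, consider the worst-case number of steps $x\mapsto T_mUx$ needed to halve $\operatorname{dist}(x,C)$. This number is

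(i) $\Theta(mK^2)$ for the flat bracketing;

(ii) $\Theta(m^{1/h}K^2)$ for the best bracketing of height at most $h$, with constants depending only on $h$;

(iii) $\Theta(K^2\log^2m)$ for the balanced bracketing, and $\Omega(K^2\log^2m)$ for every bracketing.

*Proof.* The upper bounds follow from (5). For (ii), use a tree of height at most $h$ with $q\le\lceil m^{1/h}\rceil$.

For the lower bounds, Theorem 4 and the proof of Lemma 6 give a point $x\neq0$ with $\|(T_mU)^nx\|=\rho^n\|x\|$. This orbit needs $\Omega(1/\gamma)$ steps to halve its norm. Finally, every tree of height at most $h$ has $q\ge m^{1/h}$. ∎

**Remark 4.** These lower bounds concern the contraction produced by the constraint step. We do not claim that the dependence on the accuracy in Theorem 2(ii), or the logarithmic factors in Section 4, are optimal.

## 6 Conclusion

The worst-case speed of an extrapolated sweep depends strongly on its bracketing. Balanced nesting replaces the factor $m$ of the flat method by $\log^2m$, with the same constraint evaluations, and no bracketing has a better order. The bound holds for arbitrary cutters in any order, relative to their best weighting. It gives an explicit rate for the extrapolated sequential constraint method, and its dual form gives an accelerated rate for metric projections. It remains open whether that accelerated rate can be reached while storing only $O(\log m)$ vectors.
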